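# Total positivity in inverse Robin problems: few sensors and no spurious modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the likelihood of the inverse Robin problem for the Laplace equation in a planar domain, where a coefficient on a hidden arc is inferred from point values of one potential on the opposite arc. We ask how many sensors are needed and whether the likelihood can have wrong local maxima. We show that the difference of two observed potentials has no more zeros than the difference of the coefficients has sign changes. If the log-coefficient ranges over an $n$-dimensional space of trigonometric polynomials, splines or step functions, then any $n$ sensors determine it. For every design with at least $n$ points, the ground truth is also the only critical point of the expected log-likelihood. A quantitative version survives noise and growing dimension. For suitably truncated Matérn and squared exponential priors, the posterior density has, with high probability, a single stationary point in any fixed box around the truth. Gradient descent and a Metropolis chain converge in polynomial time from every point of that box.

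## 1. Introduction

In the Bayesian treatment of a nonlinear inverse problem [24], the posterior distribution is usually explored by an algorithm that makes local moves. A convergence theorem for the posterior describes the output of such an algorithm only if the algorithm is not trapped on its way. This paper concerns the existence of traps in the inverse Robin problem.

The problem is to recover the coefficient $\beta$ in a condition $\partial_\nu u+\beta u=0$ on an inaccessible part of the boundary from Cauchy data on an accessible part. It models corrosion detection and is a scalar prototype for inferring the basal drag of an ice sheet. In the plane, bounded coefficients are uniquely determined [6], and regular ones satisfy logarithmic stability estimates [3]. Rasmussen, Seizilles, Girolami and Kazlauskaite [22] proved convergence of the posterior mean for rescaled Gaussian priors. Their model takes each observation at a new random location, and their Markov chains start near the ground truth. We ask whether either is necessary. Their setting has two features that turn out to decide the matter: the hidden and observed arcs are opposite sides of a quadrilateral, and the applied current is nonnegative.

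For finitely many unknowns, Sincich [23] proved Lipschitz stability for coefficients that are constant on known pieces. For a Robin transmission problem, Harrach and Meftahi [16] obtained uniqueness from sufficiently many currents. Harrach [14] showed that $n$ specially constructed currents determine $n$ unknown values and make Newton's method globally convergent. Convex reformulations, designed to avoid local minima, are developed in [15, 8], and identification from finitely many random measurements is studied in general in [2]. For least squares itself, Burman, Knöller and Oksanen [9] prove convergence of a Newton method from a sufficiently close guess, using interior data, and point to the possibility of local minima. The closest result on critical points that we know concerns the radial Calderón problem. There, spurious critical points are excluded in [1] for two unknowns and two measurements, and conditionally for $n$ unknowns and $n$ measurements. Remark 3.4 of [1] notes that the argument does not cover additional measurements.

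For posterior sampling, the polynomial time bounds of [20, 11] rest on log-concavity near the truth and require a warm start, which in some models a separate estimator supplies [25]. Without one, local chains can be exponentially slow even for unimodal posteriors [5].

We have three results. Theorem 2.1 states that one nonnegative current and $n$ sensors in arbitrary positions determine $n$ parameters globally. Theorem 2.2, the main result, states that the misfit has no spurious critical point, for every $n$ and every design with at least $n$ points. It also bounds the gradient from below, far from the truth, in terms of the Fisher information. Theorem 3.2 transfers this to noisy data and to the priors of [22], truncated at a level that may grow with the sample size.

The tool is total positivity [18]. For linear boundary operators of planar domains it is due to Ingerman and Morrow [17], see also Fomin [13], and Lemma B.1 adapts their alternating property to mixed boundary conditions. Counting sign changes is also a classical method in nonlinear approximation [7]. Our observation is that the chords and tangents of the *nonlinear* Robin map pass through the same totally positive kernel and differ only by a positive weight. Their determinants can therefore be compared.

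Section 2 presents the model and the deterministic results, which are proved in Appendices A and B. Section 3 treats the posterior, with proofs in Appendix C. Section 4 discusses the experiment of [22] and gives a counterexample for general finite-dimensional spaces.

Throughout, $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms on $\mathbb R^n$, and $\|\cdot\|_\infty$ is the supremum norm on the hidden arc. For a function $f$ on an interval, $\operatorname{sc}(f)$ is the supremum of all $m\ge0$ for which there are points $t_0<\dots<t_m$ with $f(t_{i-1})f(t_i)<0$ for $i=1,\dots,m$. Constants $C$ may change from line to line. They never depend on the dimension $n$ or the sample size $N$.

## 2. The inverse Robin problem

### 2.1. Scalar Laplace equation

We consider the problem
$$
\Delta u=0\ \text{ in }\mathcal O,\qquad \partial_\nu u=h\ \text{ on }\Gamma,\qquad u=0\ \text{ on }\Gamma_0,\qquad \partial_\nu u+\beta u=0\ \text{ on }\Gamma_\beta \tag{2.1}
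$$
under two standing assumptions.

**Assumption 1 (Domain).** The boundary of the bounded domain $\mathcal O\subset\mathbb R^2$ is a simple closed curve, cut by four points into consecutive open arcs $\Gamma_\beta$, $\Gamma_0^1$, $\Gamma$, $\Gamma_0^2$. Here $\Gamma_0=\Gamma_0^1\cup\Gamma_0^2$, and $\Gamma_\beta=(0,1)\times\{0\}$ is identified with $(0,1)$. Either $\partial\mathcal O$ is smooth, or $\mathcal O$ is a rectangle with these arcs as sides.

**Assumption 2 (Current).** The function $h\in L^2(\Gamma)$ is nonnegative and nonzero.

Fix $m_\beta\ge0$. For a bounded Borel function $\theta$ on $(0,1)$, let $u\in H^1(\mathcal O)$ solve (2.1) with $\beta=m_\beta+e^\theta$, and put
$$\mathcal G(\theta):=u|_\Gamma .$$
This is a continuous function, see Appendix A.

### 2.2. Finitely many sensors

Let $\psi_1,\dots,\psi_n$ be Borel functions on $(0,1)$, bounded in modulus by $1$ and linearly independent in $L^\infty$. For $c\in\mathbb R^n$ write $\theta_c=\sum_jc_j\psi_j$. We call the family a *Chebyshev system* if
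$$\det[\psi_i(t_j)]_{i,j=1}^n\ge0\quad\text{for }t_1<\dots<t_n,\qquad\text{and}\qquad \operatorname{sc}(\theta_c)\le n-1\quad\text{for all }c .$$
We call it a *Descartes system* if every subfamily, in its given order, is a Chebyshev system. These are the weak forms of the classical notions.

The trigonometric polynomials of degree at most $K$, with a given period of at least $1$, are spanned by a Chebyshev system with $n=2K+1$. Indicators of consecutive intervals, Bernstein polynomials and B-splines are Descartes systems [18]. Lemma 3.1 gives a Descartes basis for the trigonometric polynomials of period $2\pi$.

**Theorem 2.1.**

(i) *If $\theta$ and $\theta'$ are bounded and differ on a set of positive measure, then $\mathcal G(\theta)-\mathcal G(\theta')$ has at most $\operatorname{sc}(\theta-\theta')$ zeros in $\Gamma$.*

(ii) *For a Chebyshev system and any distinct $x_1,\dots,x_n\in\Gamma$, the map*
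$$F(c)=\big(\mathcal G(\theta_c)(x_1),\dots,\mathcal G(\theta_c)(x_n)\big)$$
*is a diffeomorphism of $\mathbb R^n$ onto an open subset of $\mathbb R^n$.*

No bound on $c$ is needed, and fewer than $n$ sensors cannot suffice, by invariance of domain. Part (i) also applies to nonlinear families. Two step functions with at most $k$ jumps each, at unknown positions, have a difference with at most $2k$ sign changes. Hence any $2k+1$ sensors determine such a coefficient, and $2k+1$ is again the number of parameters.

### 2.3. Critical points of the misfit

A *design* is a probability measure $\mu$ on $\Gamma$ with at least $n$ points in its support. For a ground truth $c^0\in\mathbb R^n$, define the misfit and the Fisher information by
$$
J(c)=\frac12\int_\Gamma\big(\mathcal G(\theta_c)-\mathcal G(\theta_{c^0})\big)^2d\mu,\qquad 
\mathcal I_{ij}(c)=\int_\Gamma\partial_{c_i}\mathcal G(\theta_c)\,\partial_{c_j}\mathcal G(\theta_c)\,d\mu .
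$$
Up to an additive constant, $-J$ is the expected log-likelihood of one observation with standard Gaussian noise. Let $\lambda(c)$ be the smallest eigenvalue of $\mathcal I(c)$. It is positive by Theorem 2.1(ii). A point $c$ of a closed box $Q$ with sides parallel to the axes is *stationary* for a function $f$ if $\nabla f(c)\cdot(c'-c)\ge0$ for all $c'\in Q$.

**Theorem 2.2.** *Let $\mu$ be any design.*

(i) *For a Chebyshev system, $c^0$ is the only critical point of $J$ in $\mathbb R^n$.*

(ii) *For every $M>0$ there is $C=C(\mathcal O,h,m_\beta,M)$ such that, for every Descartes system,*
$$
\max_{1\le j\le n}\,(c_j-c^0_j)\,\partial_jJ(c)\ \ge\ C^{-n}\lambda(c)^2\,|c-c^0|_\infty^2 \tag{2.2}
$$
*whenever $\|\theta_c\|_\infty,\|\theta_{c^0}\|_\infty\le M$.*

(iii) *For a Descartes system, all sublevel sets of $J$ are connected, and $c^0$ is the only stationary point of $J$ in any box containing $c^0$.*

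With exactly $n$ sensors, (i) follows from Theorem 2.1. In that case $|F(c)-y|^2$ has at most one critical point even for arbitrary data $y$. With more sensors, injectivity is not enough, since the residual could be orthogonal to the tangent space of the model. Part (i) excludes this. Part (ii) says that the misfit can always be lowered at a definite rate by moving one coordinate towards its true value.

## 3. The Bayesian approach

We use the observation model of [22]. The data $D_N=(Y_i,X_i)_{i=1}^N$ are
$$Y_i=\mathcal G(\theta_0)(X_i)+\varepsilon_i,$$
where $\varepsilon_i\sim N(0,1)$, $X_i\sim\mu$, all variables are independent, and $\mu$ is now the uniform distribution on $\Gamma$. Given a prior $\Pi$, the posterior is
$$d\Pi(\theta|D_N)\propto e^{\ell_N(\theta)}d\Pi(\theta),\qquad \ell_N(\theta)=-\frac12\sum_{i=1}^N\big(Y_i-\mathcal G(\theta)(X_i)\big)^2 .$$

### 3.1. Choice of prior

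Let $(\phi_k)_{k\in\mathbb Z}$ be the real orthonormal Fourier basis of $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $\mathcal T_K$ be the span of the $\phi_k$ with $|k|\le K$, and put $n=2K+1$. The prior $\Pi$ is the law of $\sum_{|k|\le K}\sigma_kg_k\phi_k$, restricted to $(0,1)$, where the $g_k$ are independent standard normal variables and
$$
\sigma_k=N^{-1/(4\alpha+2)}(1+k^2)^{-\alpha/2}\quad(\alpha>1/2)\qquad\text{or}\qquad \sigma_k=\frac{e^{-rk^2/2}}{\log N}.
$$
These are truncations of the rescaled Matérn and squared exponential priors of [22]. The ground truth is taken from the analytic class of that paper and need not lie in $\mathcal T_K$.

**Assumption 3.** We have $\theta_0=\sum_k\theta_{0,k}\phi_k$ with $\sum_k\theta_{0,k}^2e^{rk^2}<\infty$, where $r>0$. The level $K=K_N\ge1$ satisfies $K\log K=o(\log N)$, and either $K\to\infty$ or $\theta_0\in\mathcal T_K$ for all $N$. For the squared exponential prior, $\limsup_N rK^2/\log N<1$.

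To apply Theorem 2.2 we change coordinates. Put
$$\xi(t)=\frac{\sin(t/2)}{\sin(1/2)},\qquad \eta(t)=\frac{\sin((1-t)/2)}{\sin(1/2)},\qquad \psi_j=b_j\,\xi^{j-1}\eta^{n-j}\quad(1\le j\le n),$$
where $b_j>0$ is the coefficient of $\xi^{j-1}\eta^{n-j}$ in the formal expansion of $(\xi^2+2\cos(\tfrac12)\xi\eta+\eta^2)^K$. This is the trigonometric analogue of the Bernstein basis.

**Lemma 3.1.**

(i) *The $\psi_j$ form a Descartes system and a basis of $\mathcal T_K$.*

(ii) *If $\theta_c=\sum_{|k|\le K}f_k\phi_k$, then $\|\theta_c\|_\infty\le|c|_\infty\le\sum_k2^{|k|}|f_k|$ and $\|\theta_c\|_{L^\infty(\mathbb T)}\le(\pi n)^n|c|_\infty$.*

(iii) *If $|c|_\infty\le M$, then $\lambda(c)\ge n^{-Cn}$ with $C=C(\mathcal O,h,m_\beta,M)$.*

### 3.2. Unimodality of the posterior

Fix any $M\ge1+\sum_k2^{|k|}|\theta_{0,k}|$ and let $Q=[-M,M]^n$. In the coordinates $c$, write the posterior density as a constant multiple of $e^{-N\Phi(c)}$. We consider two algorithms on $Q$.

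- *Projected gradient descent* replaces $c$ by the point of $Q$ nearest to $c-\nabla\Phi(c)/\log N$.
- The *Metropolis chain* stays at $c$ with probability $1/2$. Otherwise it draws $c'$ uniformly from $c+[-\tau,\tau]^n$, where $\tau=1/(nN)$, and accepts it with probability $1_Q(c')\min(1,e^{N\Phi(c)-N\Phi(c')})$.

Set
$$\delta_N=N^{-1/2}\log N+\Big\|\sum_{|k|>K}\theta_{0,k}\phi_k\Big\|_\infty .$$

**Theorem 3.2.** *Under Assumption 3 there is a constant $C$ such that the following hold with probability tending to one as $N\to\infty$.*

(i) *The function $\Phi$ has exactly one stationary point $\hat c$ in $Q$. This point maximizes the posterior density over $\mathbb R^n$, and*
$$\|\theta_{\hat c}-\theta_0\|_\infty\le n^{Cn}\delta_N\to0 .$$

(ii) *From every starting point in $Q$, the iterates of projected gradient descent satisfy $|c^{(k)}-\hat c|\le e^{1-k/k_N}$ for all $k\ge k_N:=n^{Cn}\log N$.*

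(iii) *From every starting point in $Q$, the law of the Metropolis chain after $k\ge n^{Cn}N^2$ steps is within $e^{-\sqrt N}$ of $\Pi(\cdot|D_N)$ in total variation.*

The proof is in Appendix C.

**Remark 1.** Since $n^{Cn}=N^{o(1)}$, the iteration counts are $N^{o(1)}$ and $N^{2+o(1)}$. The algorithms use only the a priori bound $M$, which may be any sufficiently large constant. The target in (iii) is the posterior on all of $\mathbb R^n$. We make no claim about stationary points of $\Phi$ outside $Q$.

## 4. Examples

### 4.1. The five-parameter Laplace experiment

The Laplace computations in [22] use the rectangle $(0,1)\times(0,0.2)$, the current $h(x)=10(\sin(12\pi x)+1)$ and $m_\beta=0$. The unknown is a trigonometric polynomial of degree two and period one. Assumptions 1 and 2 hold, and the model is spanned by a Chebyshev system with $n=5$.

Therefore the noiseless potential at any five points of $\Gamma$ determines the coefficient, and the expected log-likelihood has no critical point in $\mathbb R^5$ other than the truth. The same holds at every higher truncation level, with $2K+1$ points. Theorem 3.2 concerns the period $2\pi$ used in the theoretical part of [22].

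### 4.2. A model with a spurious minimum

Theorem 2.2(i) fails for general subspaces, already for $n=1$. Let $\mu$ be uniform and $c^0=0$. Let $\psi$ have period $1/l$, with value $1$ on the first third of each period and $-1$ on the rest.

As $l\to\infty$, the function $e^{c\psi}$ converges weakly-$*$ to the constant $a(c)=(e^c+2e^{-c})/3$. The traces $U_{c\psi}$ of Appendix A are bounded in $H^1_0$, hence precompact in the uniform norm, so we may pass to the limit in (A.3). Thus
$$J(c)\to\tfrac12\|\mathcal G(\log a(c))-\mathcal G(0)\|^2_{L^2(\mu)}.$$
The limit vanishes at $c=\log2$, and by Theorem 2.1(i) it is positive at $c=1/2$ and $c=1$. For large $l$, the misfit therefore has a local minimum in $(1/2,1)$. Its value is positive, again by Theorem 2.1(i).

## 5. Conclusions

For a nonnegative current on a planar quadrilateral, the Robin forward map diminishes variation. In the usual finite-dimensional models this gives global identifiability from the smallest possible number of sensors and a misfit without spurious critical points. It also gives a posterior that local algorithms can explore without a warm start. The problem remains severely ill-posed, and our bounds deteriorate like $n^{Cn}$ with the dimension.

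The proof uses the maximum principle and the topology of the plane. It does not cover three dimensions or the Stokes system. Whether the Stokes likelihood of [22] can have spurious modes over trigonometric polynomials is a natural next question.

## Appendix A. Forward regularity

There are $L>0$ and a conformal map $\Psi$ of $R=(0,\pi)\times(0,L)$ onto $\mathcal O$ that takes the bottom side to $\Gamma_\beta$ and the top side to $\Gamma$. It satisfies
$$C^{-1}\sin x\le|\Psi'(x+iy)|\le C,\qquad y\in\{0,L\}. \tag{A.1}$$
Indeed, if $\mathcal O$ is a rectangle, then $\Psi$ is affine. Otherwise factor $\Psi$ through the unit disc. The first factor extends analytically across $\partial R$ by reflection, and its derivative has simple zeros at the corners and no others on $\overline R$. The derivative of the second factor extends continuously and without zeros to the closed disc, by Kellogg's theorem [21, Theorem 3.5].

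We identify $\Gamma$ with the top side, with variable $x\in(0,\pi)$, and $\Gamma_\beta$ with the bottom side, with variable $s\in(0,\pi)$. After reflecting $\mathcal O$ if necessary, the original coordinate $t=t(s)$ is increasing. Put $\omega=t'$. By conformal invariance of the Dirichlet integral, (2.1) becomes the same problem on $R$, with current $\tilde h=|\Psi'|h\in L^2(0,\pi)$ and Robin coefficient
$$q_\theta=\omega\,(m_\beta+e^\theta).$$

Let $e_k(x)=\sin kx$ for $k\ge1$. Define self-adjoint operators on $L^2(0,\pi)$ by
$$\Lambda e_k=k\tanh(kL)\,e_k,\qquad Pe_k=\frac{e_k}{\cosh kL},$$
where $\Lambda$ has domain $H^1_0(0,\pi)$. Since $q_\theta\ge0$ is bounded, $S_\theta=(\Lambda+q_\theta)^{-1}$ is an isomorphism of $L^2$ onto $H^1_0$. On $L^2$ it is self-adjoint, with norm at most $\coth L$. Put $A_\theta=PS_\theta$.

For $f\in L^2$ write $S_\theta f=\sum v_ke_k$. The coefficients are absolutely summable, and
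$$v(x,y)=\sum_kv_k\frac{\cosh k(L-y)}{\cosh kL}\sin kx \tag{A.2}$$
belongs to $C(\overline R)\cap H^1(R)$. It is harmonic in $(0,\pi)\times(0,2L)$, even about $y=L$, and zero on the vertical sides. It satisfies $\partial_\nu v+q_\theta v=f$ weakly on the bottom, and its trace on the top is $A_\theta f$.

The operator $A_\theta$ is injective, and its range consists of real analytic functions. It has a continuous kernel $a_\theta(x,s)$, obtained by applying $S_\theta:L^2\to C[0,\pi]$ to the smooth kernel of $P$ in the second variable.

**Lemma A.1.** *Let $U_\theta$ be the trace on the bottom side of the solution of (2.1).*

(i) *There is a continuous function $g_*$, independent of $\theta$, such that*
$$(\Lambda+q_\theta)U_\theta=P\tilde h,\qquad \mathcal G(\theta)=g_*+PU_\theta. \tag{A.3}$$
*The map $\theta\mapsto U_\theta$ from $L^\infty$ to $L^2$ is bounded and smooth, and each derivative is bounded on bounded sets.*

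(ii) *If $\|\theta\|_\infty\le M$, then $C^{-1}\sin s\le U_\theta(s)\le C\sin s$ with $C=C(\mathcal O,h,m_\beta,M)$.*

(iii) *With the positive weight $w_{\theta,\theta'}=\omega\,U_{\theta'}\int_0^1e^{\theta'+p(\theta-\theta')}dp$, we have*
$$\mathcal G(\theta)-\mathcal G(\theta')=-A_\theta\big(w_{\theta,\theta'}(\theta-\theta')\big),\qquad D\mathcal G(\theta)f=-A_\theta(w_{\theta,\theta}f). \tag{A.4}$$

*Proof.* (i) Write $\tilde h=\sum\tilde h_ke_k$. The harmonic function $\sum_k\tilde h_k\frac{\sinh ky}{k\cosh kL}\sin kx$ has current $\tilde h$ on the top and vanishes on the other sides. Its normal derivative on the bottom is $-P\tilde h$, and its trace $g_*$ on the top is continuous. Adding (A.2) with $f=P\tilde h$ gives the solution, which proves (A.3). The remaining claims follow from the bound on $S_\theta$ and the resolvent identity
$$S_\theta-S_{\theta'}=-S_\theta(q_\theta-q_{\theta'})S_{\theta'}.$$

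(ii) Testing with the negative part shows that a harmonic function with nonnegative Dirichlet, Neumann and Robin data is nonnegative. Let $u^b$ be the solution on $R$ with constant Robin coefficient $b$, and choose $b=b(M)\ge q_\theta$. This comparison principle gives $0\le u^b\le u\le u^0$.

The bottom trace $\Lambda^{-1}P\tilde h$ of $u^0$ has exponentially decaying coefficients. Since $|\sin ks|\le k\sin s$, the upper bound follows. By the strong maximum principle and Hopf's lemma, $u^b(x,L/2)\ge C^{-1}\sin x$. The harmonic function $(\cosh y+b\sinh y)\sin x$ satisfies the same Robin condition as $u^b$. By comparison in $(0,\pi)\times(0,L/2)$, a small multiple of it lies below $u^b$, which gives the lower bound.

(iii) Apply the resolvent identity to $P\tilde h$ and then apply $P$. This gives the first formula, and the second follows by differentiation. ∎

## Appendix B. Oscillation and determinant estimates

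We fix a bounded $\theta$ and write $A=A_\theta$ and $a=a_\theta$.

**Lemma B.1.** *Let $f$ be a Borel function representing a nonzero element of $L^2(0,\pi)$. Then $Af$ has at most $\operatorname{sc}(f)$ zeros in $(0,\pi)$.*

*Proof.* Let $v$ be given by (A.2), and let $\Omega$ be a component of $\{v>0\}$ in $\overline R$. We first show that $\Omega$ contains a point $(s,0)$ with $f(s)>0$.

For small $\delta>0$ the function $\varphi=(v-\delta)_+1_\Omega$ is nonzero. Near each point of $\overline R$ it agrees with either $0$ or $(v-\delta)_+$. It therefore lies in $H^1(R)\cap C(\overline R)$, and it vanishes on the vertical sides. Testing with $\varphi$ gives
$$\int_0^\pi f(s)\varphi(s,0)\,ds=\int_R|\nabla\varphi|^2+\int_0^\pi q_\theta(s)(v\varphi)(s,0)\,ds>0,$$
which proves the claim. Likewise, each component of $\{v<0\}$ contains a point $(s,0)$ with $f(s)<0$. These components are relatively open in $\overline R$, hence path connected.

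Suppose that $Af$ vanishes at $x_1<\dots<x_m$. Since $Af$ is analytic and nonzero, we can pick $x_0\in(0,x_1)$ with $Af(x_0)\ne0$. Replacing $f$ by $-f$ if necessary, assume $Af(x_0)>0$.

For $i\ge1$, the first nonzero Taylor term of $v$ at $(x_i,L)$ is harmonic and even in $y-L$. In polar coordinates it is a nonzero multiple of $\varrho^d\cos d\vartheta$ with $d\ge1$, so it takes both signs in the lower half-plane. Hence there is a short segment from $(x_i,L)$ into $R$ on which $(-1)^iv>0$, except at the starting point.

By the first step, for each $i=0,\dots,m$ we obtain a path in $\overline R$ from $(x_i,L)$ to a point $(s_i,0)$ with $(-1)^if(s_i)>0$. Along it $(-1)^iv>0$, except that $v$ may vanish at the starting point. Consecutive paths have distinct starting points and opposite signs, so they are disjoint. Disjoint paths from the top of a rectangle to its bottom preserve the order of their endpoints. Thus $s_0<\dots<s_m$, and $\operatorname{sc}(f)\ge m$. ∎

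Write $\Sigma_m=\{\mathbf x:0<x_1<\dots<x_m<\pi\}$. We use the composition formula [18]: for bounded Borel functions and a finite measure $\nu$,
$$\det\Big[\int f_ig_j\,d\nu\Big]_{i,j=1}^m=\int_{\Sigma_m}\det[f_i(x_l)]\,\det[g_j(x_l)]\,d\nu^{\otimes m}(\mathbf x). \tag{B.1}$$

**Lemma B.2.** *For each $m\ge1$ there is a sign $\epsilon_m\in\{-1,1\}$ with the following properties.*

(i) *We have $\epsilon_m\det[a(x_i,s_j)]\ge0$ for all $\mathbf x,\mathbf s\in\Sigma_m$.*

(ii) *Let $\psi_1,\dots,\psi_m$ be a Chebyshev system and let $w>0$ be bounded. Then*
$$D^w(\mathbf x):=\epsilon_m\det[A(w\psi_j)(x_i)]>0\qquad\text{on }\Sigma_m.$$
*If $\kappa^{-1}w\le w'\le\kappa w$, then $\kappa^{-m}D^w\le D^{w'}\le\kappa^mD^w$.*

*Proof.* (i) Take disjoint closed intervals $I_1<\dots<I_m$ of positive length. A nontrivial combination of their indicators has at most $m-1$ sign changes. By Lemma B.1, $\det[A1_{I_j}(x_i)]\ne0$. This determinant is continuous on the convex set of admissible points and endpoints, so it has a constant sign $\epsilon_m$. Divide by $\prod|I_j|$ and shrink $I_j$ to $s_j$.

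(ii) Lemma B.1 gives $D^w\ne0$ in the same way. By (B.1),
$$D^w(\mathbf x)=\int_{\Sigma_m}\epsilon_m\det[a(x_i,s_l)]\,\det[\psi_j(s_l)]\prod_{l=1}^mw(s_l)\,d\mathbf s .$$
The integrand is nonnegative, which gives both assertions. ∎

*Proof of Theorem 2.1.* Part (i) follows from (A.4) and Lemma B.1, because a positive weight does not change signs. It implies that $F$ is injective. If $DF(c)z=0$, then $A_{\theta_c}(w_{\theta_c,\theta_c}\theta_z)$ has $n$ zeros, so $z=0$ by Lemma B.1. The inverse function theorem completes the proof. ∎

*Proof of Theorem 2.2.* Fix $c$ and put $\theta=\theta_c$, $z=c-c^0$, $w=w_{\theta,\theta}$ and $w'=w_{\theta,\theta_{c^0}}$. The same operator $A=A_\theta$ appears in both formulas of (A.4). Hence
$$\nabla J(c)=Bz,\qquad B_{ij}=\int A(w\psi_i)\,A(w'\psi_j)\,d\mu ,$$
and replacing $w'$ by $w$ turns $B$ into $\mathcal I=\mathcal I(c)$.

(i) The condition on the support of $\mu$ gives $\mu^{\otimes n}(\Sigma_n)>0$. By (B.1) and Lemma B.2,
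$$\det B=\int_{\Sigma_n}D^wD^{w'}d\mu^{\otimes n}>0 .$$
So $\nabla J(c)=0$ if and only if $z=0$.

(ii) Lemma A.1(ii) gives $\kappa^{-1}w\le w'\le\kappa w$ with $\kappa=\kappa(\mathcal O,h,m_\beta,M)\ge1$. Also $|B_{ij}|\le C$ and $\lambda(c)\le\mathcal I_{11}\le C$. Let $I,I'$ be index sets of the same size. Applying (B.1) and Lemma B.2 to the two corresponding subfamilies gives
$$0<\kappa^{-n}\det\mathcal I_{II'}\le\det B_{II'}\le\kappa^n\det\mathcal I_{II'} .$$
By Cramer's rule, every principal submatrix satisfies
$$|(B_{II}^{-1})_{ij}|\le\kappa^{2n}|(\mathcal I_{II}^{-1})_{ij}|\le\kappa^{2n}/\lambda(c). \tag{B.2}$$

We now use a device of Chen and Xiang [12]. For $d\in[0,1]^n$ define a matrix $H_d$ by
$$(H_d\zeta)_j=(1-d_j)\zeta_j+d_j(B\zeta)_j.$$
If $d=1_I$ is a vertex of the cube, the solution of $H_d\zeta=y$ is
$$\zeta_{I^c}=y_{I^c},\qquad \zeta_I=B_{II}^{-1}(y_I-B_{II^c}y_{I^c}).$$
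By (B.2), every vertex therefore satisfies
$$|H_d^{-1}y|_\infty\le C^n\lambda(c)^{-1}|y|_\infty. \tag{B.3}$$

The determinant and the adjugate of $H_d$ are affine in each $d_j$. Both are thus averages of their values at the vertices, with the same weights $\prod_{j\in I}d_j\prod_{j\notin I}(1-d_j)$. The determinants at the vertices are the positive numbers $\det B_{II}$, read as $1$ for $I=\emptyset$. So $H_d$ is invertible, and $H_d^{-1}$ is a convex combination of the inverses at the vertices. Hence (B.3) holds for all $d\in[0,1]^n$.

Assume $z\ne0$, and let $y_j$ be the median of the three numbers $0$, $z_j$ and $(Bz)_j$. It lies between $z_j$ and $(Bz)_j$, so $y=H_dz$ for some $d$. By (B.3), there is $j$ with
$$|y_j|\ge C^{-n}\lambda(c)|z|_\infty>0.$$
For this $j$, both $z_j$ and $(Bz)_j$ have the sign of $y_j$ and modulus at least $|y_j|$. Thus $z_j(Bz)_j\ge y_j^2$, which proves (2.2).

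(iii) At any point other than $c^0$, (2.2) gives a coordinate along which $J$ has negative derivative in the direction of $c^0$. A short move in this direction stays in every box containing the point and $c^0$. So the point is not stationary.

Now take any $c$ and a compact box $Q$ containing $c$ and $c^0$. The component of $Q\cap\{J\le J(c)\}$ containing $c$ is compact, so $J$ attains a minimum on it. The same move shows that the minimizer is $c^0$. Hence every point of a sublevel set is connected to $c^0$ within that set. ∎

## Appendix C. Unimodality for analytic functions

### C.1. The Fisher information

We begin with an elementary inequality. If $f\in\mathcal T_K$ and $I\subset[0,1]$ is an interval, then
$$\|f\|_{L^\infty(\mathbb T)}\le\Big(\frac{\pi n}{|I|}\Big)^n\int_I|f|\,dt. \tag{C.1}$$
To see this, take $n$ nodes $t_i\in I$ with spacing $|I|/n$ and use the interpolation formula
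$$f(t)=\sum_if(t_i)\prod_{j\ne i}\frac{\sin((t-t_j)/2)}{\sin((t_i-t_j)/2)}.$$
Each product has modulus at most $(\pi n/|I|)^{n-1}$. Averaging over translations of the nodes within $I$ gives (C.1).

*Proof of Lemma 3.1.* (i) We have $e^{it/2}=\eta+e^{i/2}\xi$, since both sides lie in the span of $e^{\pm it/2}$ and agree at $t=0$ and $t=1$. Taking squared moduli gives
$$\xi^2+2\cos(\tfrac12)\xi\eta+\eta^2=1.$$
So the $\psi_j$ are positive on $(0,1)$ and sum to one. They are homogeneous of degree $2K$ in $e^{\pm it/2}$, hence belong to $\mathcal T_K$. Moreover $\psi_j=b_j\eta^{2K}(\xi/\eta)^{j-1}$, and $\xi/\eta$ is positive and strictly increasing on $(0,1)$. The claim follows from Descartes' rule of signs and the positivity of generalized Vandermonde determinants.

(ii) The first inequality holds because the $\psi_j$ form a partition of unity. The bound on $\mathbb T$ then follows from (C.1). For $0\le k\le K$ write
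$$e^{ikt}=(\eta^2+2e^{i/2}\xi\eta+e^{i}\xi^2)^k\,\big(\xi^2+2\cos(\tfrac12)\xi\eta+\eta^2\big)^{K-k}.$$
Each coefficient of the first quadratic form has modulus at most twice the corresponding coefficient of the second. So the coordinates of $e^{\pm ikt}$, and hence those of $\phi_{\pm k}$, have modulus at most $2^k$.

(iii) Let $\theta=\theta_c$, $w=w_{\theta,\theta}$ and $f=\theta_z$ with $z\ne0$. Then
$$z\cdot\mathcal I(c)z=\|A(wf)\|_{L^2(\mu)}^2.$$
We shall test $wf$ against an adjoint solution with the same signs as $f$.

Let $f$ change sign at $s_1<\dots<s_m$, where $m\le n-1$. Put $\zeta_l=A^*e_l=S_\theta Pe_l$. The span of all the $\zeta_l$ is dense in $H^1_0$, and $\zeta_l(s)=\int a(x,s)e_l(x)\,dx$. Therefore the functions $a(\cdot,s)$, for distinct $s\in(0,\pi)$, are linearly independent.

On $\Sigma_{m+1}$, the determinant $\det[e_l(x_i)]_{l,i\le m+1}$ has a strict constant sign. Indeed, it is a nonzero multiple of $\prod\sin x_i$ times a Vandermonde determinant in the $\cos x_i$. By (B.1), Lemma B.2(i) and the linear independence just noted, $\det[\zeta_l(s'_j)]_{l,j\le m+1}$ has a strict constant sign for $\mathbf s'\in\Sigma_{m+1}$.

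Evaluate this determinant at $(s,s_1,\dots,s_m)$. As a function of $s$, it changes sign exactly at the $s_j$. After normalization we obtain
$$\zeta=A^*g,\qquad g\in\operatorname{span}(e_1,\dots,e_n),\qquad \|\zeta\|_{L^2}=1,\qquad f\zeta\ge0 .$$

Projecting the equation $(\Lambda+q_\theta)\zeta=Pg$ onto the first $n$ modes gives $\|Pg\|_{L^2}\le Cn$. It follows that $|g(x)|\le C^n\sin x$. The equation itself then gives $\|\zeta'\|_{L^2}\le Cn$, so
$$|\zeta(s)-\zeta(s')|\le Cn|s-s'|^{1/2}.$$
Since $\max|\zeta|>1/2$ and $\zeta(0)=\zeta(\pi)=0$, there is an interval $I$ of length $C^{-1}n^{-2}$ on which $|\zeta|\ge1/4$ and $\sin s\ge C^{-1}n^{-2}$. By (A.1), its image $t(I)$ has length at least $C^{-1}n^{-4}$.

Using Lemma A.1(ii), then (C.1), and finally the bound $|z|\le C^n\|f\|_{L^\infty(\mathbb T)}$ from (ii), we get
$$\int_0^\pi wf\zeta\,ds\ge C^{-1}n^{-2}\int_{t(I)}|f|\,dt\ge n^{-Cn}|z| .$$
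On the other hand, $\sin x\,dx\le C\,d\mu$ by (A.1), so
$$\int_0^\pi wf\zeta\,ds=\int_0^\pi g\,A(wf)\,dx\le C^n\|A(wf)\|_{L^2(\mu)} .$$
The last two displays prove (iii). ∎

### C.2. The posterior density

Call a sequence *negligible* if its product with $n^{Cn}$ tends to zero for every fixed $C$. By Assumption 3, every negative power of $N$ is negligible. So is $\delta_N$, because the truncation error either vanishes or is $O(e^{-rK^2/2})$ with $K\to\infty$. All statements below are for sufficiently large $N$.

Let $c^0$ be the coordinates of $\sum_{|k|\le K}\theta_{0,k}\phi_k$, and define $J$ with this $c^0$. Lemma 3.1(ii) gives $|c^0|_\infty\le M-1$. Up to an additive constant, which we discard, $\Phi=J+E+V$, where
$$E(c)=-\frac{\ell_N(\theta_c)}N-\frac1{2N}\sum_i\varepsilon_i^2-J(c),\qquad V(c)=\frac1{2N}\sum_{|k|\le K}\frac{\langle\theta_c,\phi_k\rangle^2_{L^2(\mathbb T)}}{\sigma_k^2}.$$

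**Lemma C.1.** *With probability tending to one, the following hold.*

(i) *We have $|E|\le C\delta_N$ on $\mathbb R^n$, and the first and second partial derivatives of $E$ are bounded by $C\delta_N$ on $Q$.*

(ii) *The function $V$ and its derivatives up to order two are uniformly negligible on $Q$, and $|\nabla\Phi(c^0)|\le n^{Cn}\delta_N$.*

*Proof.* (i) Let $\mu_N$ be the empirical measure of the $X_i$. The random variable
$$Z=\sum_k\frac{|N^{-1}\sum_i\varepsilon_ie_k(X_i)|}{\cosh kL}+\sum_{k,l}\frac{|\int e_ke_l\,d(\mu_N-\mu)|}{\cosh kL\,\cosh lL}$$
has expectation at most $CN^{-1/2}$. We work on the event $Z\le N^{-1/2}\log N$, whose probability tends to one.

With $G_c=\mathcal G(\theta_c)-\mathcal G(\theta_0)$ we have
$$E(c)=-\frac1N\sum_i\varepsilon_iG_c(X_i)+\frac12\int G_c^2\,d(\mu_N-\mu)+\int\Big(G_cG_{c^0}-\frac12G_{c^0}^2\Big)d\mu .$$
By Lemma A.1(i), $G_c=Pf$ with $\|f\|_{L^2}\le C$, uniformly in $c\in\mathbb R^n$. On $Q$ the same is true of the partial derivatives of $G_c$ up to order three. Expanding in the $e_k$ bounds the first two terms of $E$ by $CZ$, and likewise their first and second derivatives on $Q$. For the third term, use $\sup|G_{c^0}|\le C\delta_N$, which follows from (A.4).

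(ii) For both priors, Assumption 3 gives $\epsilon\in(0,1)$ such that, for $|k|\le K$,
$$1\le\sigma_k^{-2}\le N^{1-\epsilon},\qquad |\theta_{0,k}|\,\sigma_k^{-2}\le CN^{1/2}\log N. \tag{C.2}$$
By Lemma 3.1(ii), the quadratic form $V$ has norm at most $n^{Cn}N^{-\epsilon}$, and $|\nabla V(c^0)|\le n^{Cn}N^{-1/2}\log N$. Finally, $\nabla J(c^0)=0$. ∎

From now on we work on this event.

*Proof of Theorem 3.2(i).* Let $\lambda_*=n^{-Cn}$ be the lower bound of Lemma 3.1(iii) on $Q$. We have $\nabla^2J(c^0)=\mathcal I(c^0)$, and the partial derivatives of $J$ up to order three are bounded by $C$ on $Q$. Hence there is $\rho=n^{-C_1n}<1/3$ such that $\nabla^2J\succeq3\lambda_*/4$ on the ball
$$\mathcal B=\{|c-c^0|\le3\rho\}\subset Q.$$
By Lemma C.1, $\Phi-J$ is negligible in $C^2(Q)$. So $\Phi$ and its partial derivatives up to order two are bounded by $C$ on $Q$. Together with (2.2), this gives $\gamma=n^{-C_2n}$ such that
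$$\nabla^2\Phi\succeq\lambda_*/2\quad\text{on }\mathcal B, \tag{C.3}$$
$$\max_j\,(c_j-c_j^0)\,\partial_j\Phi(c)\ge\gamma\quad\text{for }c\in Q\text{ with }|c-c^0|\ge\rho. \tag{C.4}$$

A minimizer $\hat c$ of $\Phi$ on $Q$ is stationary. By (C.4), every stationary point lies within distance $\rho$ of $c^0$, and by (C.3) there is only one such point. Also by (C.3),
$$|\hat c-c^0|\le2|\nabla\Phi(c^0)|/\lambda_*\le n^{Cn}\delta_N,$$
which gives the error bound.

Now let $c\notin Q$. By Theorem 2.2(iii), the set $\{J\le J(c)\}$ is connected. It contains $c$ and $c^0$, so it meets $\partial\mathcal B$. Therefore
$$J(c)\ge\min_{\partial\mathcal B}J\ge\lambda_*\rho^2\qquad\text{for }c\notin Q. \tag{C.5}$$
Since $V\ge0$, we obtain $\Phi\ge\lambda_*\rho^2-C\delta_N$ outside $Q$. As $\Phi(c^0)$ is negligible, $\hat c$ minimizes $\Phi$ on $\mathbb R^n$. ∎

*Proof of Theorem 3.2(ii).* Put $s=1/\log N$, and let $c^+$ be the iterate following $c$. Since $\|\nabla^2\Phi\|\le Cn\le1/s$ on $Q$, Taylor's formula and the defining inequality of the projection give
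$$\Phi(c^+)\le\Phi(c)-\frac{|c^+-c|^2}{2s}.$$
Suppose $|c-c^0|\ge\rho$, and take $j$ from (C.4). The step moves $c_j$ towards $c^0_j$, and the projection can stop it only beyond $c_j^0$. Hence
$$|c^+_j-c_j|\ge\min\big(|c_j-c^0_j|,\ s|\partial_j\Phi(c)|\big)\ge s\gamma/C .$$
Since $|\Phi|\le C$ on $Q$, an iterate with $|c-c^0|<\rho$ occurs within $C/(s\gamma^2)$ steps.

This iterate lies in the ball of radius $2\rho$ about $\hat c$, which is contained in $\mathcal B$. The projection is nonexpansive and fixes $\hat c$. By (C.3), each further step multiplies the distance to $\hat c$ by at most $1-s\lambda_*/2$. The claim follows once $k_N\ge\max\big(C/(s\gamma^2),\,2/(s\lambda_*)\big)$. ∎

### C.3. Mixing from an arbitrary starting point

We use two published facts.

**(F1)** Let a probability measure $\nu$ on a convex body have density proportional to $e^{-W}$, with $\nabla^2W\succeq\kappa>0$. Then every Lipschitz function $f$ satisfies
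$$\min_{m\in\mathbb R}\int|f-m|\,d\nu\le2\kappa^{-1/2}\int|\nabla f|\,d\nu.$$
This is the Gaussian Cheeger inequality, transported by Caffarelli's contraction theorem [10].

**(F2)** Let a Markov kernel $T$ be reversible for $\nu$ and hold with probability at least $1/2$. Suppose that $\int_ST(c,S^c)\,d\nu\ge\varphi\,\nu(S)$ whenever $\nu(S)\le1/2$. If the initial law is at most $H\nu$, then the total variation distance to $\nu$ after $k$ steps is at most $\sqrt H(1-\varphi^2/2)^k$ [19, Corollary 1.5].

Let $\Pi_Q$ be the posterior conditioned on $Q$. The next proof is a version of the Lyapunov argument of [4], with a vector field supplied by (C.4).

**Lemma C.2.** *Every Lipschitz function $f$ on $Q$ satisfies*
$$\min_{m\in\mathbb R}\int|f-m|\,d\Pi_Q\le n^{Cn}N^{-1/2}\int|\nabla f|\,d\Pi_Q .$$

*Proof.* By (C.3) and (F1), we can choose $m$ so that $g=|f-m|$ satisfies
$$\int_{\mathcal B}g\,d\Pi_Q\le C(N\lambda_*)^{-1/2}\int|\nabla f|\,d\Pi_Q.$$
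With $z=c-c^0$, define a Lipschitz vector field by $\Xi_j=z_j\,(z_j\partial_j\Phi)_+$. Its outward normal component on $\partial Q$ is nonnegative, and $|\Xi|+|\operatorname{div}\Xi|\le Cn$ almost everywhere. Moreover
$$\Xi\cdot\nabla\Phi=\sum_j(z_j\partial_j\Phi)_+^2$$
is nonnegative, and by (C.4) it is at least $\gamma^2$ outside $\mathcal B$.

The divergence theorem, applied to $g\,\Xi\,e^{-N\Phi}$, gives
$$N\gamma^2\int_{Q\setminus\mathcal B}g\,d\Pi_Q\le\int(\Xi\cdot\nabla g+g\operatorname{div}\Xi)\,d\Pi_Q\le Cn\int(|\nabla f|+g)\,d\Pi_Q .$$
For large $N$ we have $Cn/(N\gamma^2)\le N^{-1/2}\le1/2$. Add the bounds on $\mathcal B$ and $Q\setminus\mathcal B$, and absorb the integral of $g$ into the left side. ∎

*Proof of Theorem 3.2(iii).* The Metropolis kernel $T$ is reversible for $\Pi_Q$. If $c,c'\in Q$ and $|c-c'|_\infty\le\tau$, then $N|\Phi(c)-\Phi(c')|\le CNn\tau=C$. So every proposal in $Q$ is accepted with probability at least $C^{-1}$.

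If $|c-c'|\le\tau/2$, the proposal cubes at $c$ and $c'$ share a subset of $Q$ of volume at least $(\tau/2)^n$. Hence, with $p=C^{-1}4^{-n}$, every Borel set $S\subset Q$ satisfies
$$T(c,S^c)+T(c',S)\ge2p. \tag{C.6}$$

We now follow the usual conductance argument [19]. Let $0<\Pi_Q(S)\le1/2$, and put
$$S_1=\{c\in S:T(c,S^c)<p\},\qquad S_2=\{c\in Q\setminus S:T(c,S)<p\},\qquad S_3=Q\setminus(S_1\cup S_2).$$
Reversibility gives $\int_ST(c,S^c)\,d\Pi_Q\ge p\,\Pi_Q(S_3)/2$. If $S_1$ or $S_2$ has mass at most $\Pi_Q(S)/2$, then $\Pi_Q(S_3)\ge\Pi_Q(S)/2$.

Otherwise take $f=\min(1,2\operatorname{dist}(\cdot,S_1)/\tau)$. It equals $0$ on $S_1$, and by (C.6) it equals $1$ on $S_2$. Its gradient vanishes almost everywhere outside $S_3$. Lemma C.2 yields
$$\tfrac12\Pi_Q(S)\le n^{Cn}N^{-1/2}\,\frac2\tau\,\Pi_Q(S_3).$$
In both cases the hypothesis of (F2) holds with $\varphi=n^{-Cn}N^{-1/2}$.

From any starting point, the chain moves with probability at least $p$ at each step. Its position after the first move is independent of the time of that move and has Lebesgue density at most $(2\tau)^{-n}/p$. The density of $\Pi_Q$ is at least $(2M)^{-n}e^{-CN}$. So from the first move on, (F2) applies with $H=e^{CN}$.

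We distinguish whether or not the first move occurs within $k/2$ steps. The distance to $\Pi_Q$ after $k$ steps is then at most
$$(1-p)^{\lfloor k/2\rfloor}+e^{CN-k\varphi^2/4},$$
which is at most $2e^{-N}$ for $k\ge n^{Cn}N^2$, after enlarging $C$.

It remains to bound the posterior mass outside $Q$. Let $W$ be the set where all Fourier coefficients of $\theta_c$ are within $1/N$ of those of $\theta_{c^0}$. On $W$ we have $J+E\le C\delta_N$, and (C.2) gives $\Pi(W)\ge\exp(-CnN^{1-\epsilon})$. By (C.5) and Lemma C.1(i),
$$\Pi(Q^c|D_N)\le\frac{\int_{Q^c}e^{-N(J+E)}d\Pi}{\int_We^{-N(J+E)}d\Pi}\le\exp\big(-N\lambda_*\rho^2+CN\delta_N+CnN^{1-\epsilon}\big)\le e^{-N\lambda_*\rho^2/2}.$$
Since $N\lambda_*\rho^2=N^{1-o(1)}$, the sum of the two errors is at most $e^{-\sqrt N}$. ∎
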